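# Counter Abstraction and Proof Size in SAT-Based Planning with Interchangeable Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which property of a planning task decides whether a bound on plan length has a short proof? We study this question for *population tasks*. These have $d$ shared finite-domain variables and any number of interchangeable objects with $\ell$ local states in total, and each action touches at most one object. Our measure is the *counting threshold* $\theta^*$: the least $\theta$ such that the bound stays infeasible when the objects in each local state are counted only up to $\theta$.

We consider the sequential and the parallel Graphplan-style encoding, with $N$ denoting the number of variables plus $\ell$. For every population task and every infeasible bound, resolution requires size $2^{\Omega(\theta^*/\log^3 N)}/N^{O(1)}$. Size $N^{O(\ell\theta^*+d)}$ suffices, and DPLL needs at most one more factor $\log N$ in the exponent. For bounded $\ell$ and $d$, the threshold is computable in polynomial time and determines the exponent of proof size up to polylogarithmic factors. As a consequence, every fixed domain of this kind either has polynomial-size resolution refutations throughout, or has infinitely many formulas requiring size $2^{N^{\varepsilon}}$. The lower bound extends the Raz–Razborov bound for the weak pigeon hole problem to acyclic networks of pigeon hole problems.

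## 1. Introduction

The size of a formula says little about how long a SAT solver needs to refute it. Some very large encodings from Planning and Verification are refuted quickly, while small encodings from the same applications are out of reach. One would like a quantity, defined on the application, that tells these cases apart.

In SAT-based planning [13], the formula states that a plan with $b$ steps exists. Refuting it proves a lower bound on plan length. Hoffmann, Gomes and Selman [12] proposed to predict the difficulty of this by *AsymRatio*, the cost of the most expensive single goal divided by the cost of all goals together. The ratio correlates with solver effort in most of their benchmark domains. For the two extreme settings of a synthetic domain, MAP, they proved an exponential resolution lower bound and a logarithmic DPLL upper bound. Their lower bound comes from a temporal pigeon hole problem, which they also identified in Gripper, Ferry and Logistics. They showed that AsymRatio can be misled, and asked for a measure of the cause of hardness.

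We give such a measure for tasks with many interchangeable sub-problems. Both of our bounds hold for each individual task and plan length bound.

### 1.1. The Counting Threshold

A population task has a shared part, such as vehicles and their free capacity, and a set of objects, such as packages. Objects interact only through the shared part. Some have goals, and others serve as resources. Natural finite-domain formulations of Gripper, Ferry, and Logistics on a fixed map have this form.

Up to renaming, a state is given by the shared values and the number of objects in each local state. Suppose we record these numbers only as $0,1,\dots,\theta-1$, or "at least $\theta$". This *counter abstraction* admits spurious plans, because objects can appear and disappear wherever there are many of them. The threshold $\theta^*$ is the first $\theta$ at which no plan of length $b$ remains.

For illustration, we reformulate MAP. An agent starts at the centre of a star with $s$ leaves and one further branch of length $k\ge2$. It must visit all leaves and finish at the end of the long branch. The leaves are objects with local states *new*, *occupied* and *done*. The shared variable is the position, with one value for "at some leaf".

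The optimal plan length is $m=2s+k$. For $\theta\le s$, the abstraction can clear the state *new* in $\theta$ excursions, and in no fewer. Hence
$$\theta^*=\lfloor (b-k)/2\rfloor+1\qquad(k\le b<m).$$
At $b=m-1$ this equals $(1-\mathit{AsymRatio})\,m/2$. In this example, then, the two measures carry the same information. Section 5 shows that they differ in general.

### 1.2. Results Overview

Our main result is that a high threshold forces large proofs (Theorem 4.2). It holds for all population tasks, and $\ell$ and $d$ enter the bound only through $N$. Conversely, a low threshold gives small proofs, provided $\ell$ and $d$ are small (Theorem 4.4).

For bounded $\ell$ and $d$, the exponent of proof size can therefore be estimated in polynomial time, within polylogarithmic factors. Moreover, resolution improves on the best DPLL proof by at most a polylogarithmic factor in the exponent (Corollary 4.5). For fixed domains we obtain a lower bound in terms of optimal plan length (Corollary 4.6), and a gap between polynomial and exponential proof size (Corollary 4.7).

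The lower bound is the difficult direction. A spurious plan may gain objects in one place and lose them in another, many times over. The same objects take part in these events repeatedly, so we must handle a long composition of pigeon hole problems of very different sizes. Theorem 4.3 shows that every such composition is hard.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results, Section 5 gives examples that delimit them, and Section 6 lists open topics. The longer proofs are in Appendix A.

## 2. Related Work

In Planning, the closest work is [12]. Domshlak, Hoffmann and Sabharwal [7] study whether encoding an abstraction of a task shortens resolution proofs. We use an abstraction to measure proofs for the original task. Rintanen [20] simulates heuristic search within the SAT framework, and Singh et al. [21] obtain short proofs from sequences of interpolants. Our upper bound is in a similar spirit. Population tasks have the star topology of Gnad and Hoffmann [10], with interchangeable leaves.

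Counting identical processes is a standard method in Verification [9]. The abstraction we use is that of Pnueli, Xu and Zuck [14], with a variable cut-off. Our contribution is to show that its failure implies a proof size lower bound.

Haken [11] proved that the pigeon hole problem is hard for resolution. Raz [16] and Razborov [17, 18] extended this to arbitrarily many pigeons. Razborov's bound for the onto functional version, with $\theta$ holes and $M$ pigeons, is $2^{\Omega(\theta/\log^2M)}$. Theorem 4.3 generalizes it, at the cost of one logarithm in the exponent and a factor $O(M)$.

Three ingredients of our proof are Razborov's: random thresholds, a dimension argument, and a random split into protected and unprotected items. See also de Rezende et al. [6]. We add a random colouring that supplies disjoint routes of unbounded length. The entropy argument that controls this colouring follows the approach of [8], and uses an inequality related to that of [4].

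Riis [19] proved a complexity gap for tree-like resolution on first-order principles. Dantchev and Riis [5] proved one for general resolution on relativized principles. For arbitrary CNFs, distinguishing short resolution refutations from exponentially long ones is NP-hard [1], so an efficient predictor needs some restriction on the formulas unless P = NP.

## 3. Preliminaries

**Tasks.** The *components* of a population task $P$ are $d\ge1$ shared variables with finite domains, and $n\ge1$ objects. Each object is in one of $\ell$ local states. The local states are partitioned into *types*, and an object keeps its type. A type may have one designated goal state.

An *operator* requires values for some shared variables, and changes some of those variables to other values. It may also contain one *move* $p\to p'$ between distinct local states of the same type. An operator without a move is a single, *object-free* action. An operator with a move yields one action for each object of that type.

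The initial state gives every component a value. The goal prescribes values for some shared variables. It also requires each object whose type has a goal state to be in that state. A *domain* fixes all of this data except the objects and their initial states.

We read the task as a STRIPS task whose facts are the pairs (component, value). An action deletes the old value and adds the new one. Every fact has a NOOP, which requires and adds it. We count NOOPs as actions, and treat those of objects as instances of an operator with move $p\to p$.

A *carrier* of a component is an action that adds one of its values. The required value is the carrier's *source*, and the added value is its *target*.

**Steps.** In the *parallel* encoding, two distinct actions are *incompatible* if one deletes a precondition or add effect of the other [3]. In the *sequential* encoding, any two non-NOOPs are incompatible as well. In both cases:

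- **(I1)** Distinct carriers of one component with the same source are incompatible.
- **(I2)** For distinct actions that share no object, incompatibility depends only on their operators.

A *step* from a state is a set of applicable, pairwise compatible actions containing a carrier for each component. It leads to the state given by their targets. Steps consisting only of NOOPs are allowed. A *plan of length $b$* is a sequence of $b$ steps from the initial state to a goal state.

**Formulas.** For $b\ge1$, the CNF $\phi(P,b)$ has a variable $a(t)$ for each action $a$ and $1\le t\le b$. It has three kinds of clauses.

- *Precondition clauses.* For $t>1$ and each precondition $f$ of $a$, the clause $\{\neg a(t)\}\cup\{a'(t-1):a'\text{ adds }f\}$. For $t=1$, the clause $\{\neg a(1)\}$ if $f$ is initially false.
- *Goal clauses.* For each goal fact $f$, the clause $\{a(b):a\text{ adds }f\}$.
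- *Mutex clauses.* For incompatible $a,a'$, the clauses $\{\neg a(t),\neg a'(t)\}$.

The formula is satisfiable iff a plan of length $b$ exists. The sequential version is the encoding analyzed in [12], except that we keep some variables which unit propagation sets to 0. Let $N$ be the number of variables plus $\ell$. Then $N\ge b(n+d)$. We write $\log$ for $\log_2$.

**Proofs.** The size of a resolution refutation is its number of clauses. The size of a DPLL refutation is its number of search nodes. We use three standard facts:

- Fixing variables does not increase resolution size.
- A DPLL refutation of size $S$ yields a resolution refutation of size $O(NS)$.
- A decision tree that falsifies a clause at every leaf yields a DPLL refutation that is no larger.

Resolution lower bounds also apply to DPLL with clause learning [2]. All results below hold for both encodings.

## 4. Analyzing Population Tasks

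### 4.1. Threshold Definition

States, steps and the goal condition make sense for any set of objects. For $\theta\ge1$, the *abstraction* $[s]_\theta$ of a state consists of its shared values and, for each local state $p$, the number of objects in $p$ capped at $\theta$. The abstraction determines whether $s$ is a goal state.

**Definition 4.1.** A *$\theta$-plan* of length $b$ for $P$ is a sequence of steps $A_1,\dots,A_b$, each with its own set of objects. Writing $s_t$ and $s'_t$ for the states before and after $A_t$, and $s'_0$ for the initial state of $P$, we require
$$[s_t]_\theta=[s'_{t-1}]_\theta\quad(1\le t\le b),\qquad s'_b\text{ is a goal state}.$$
If $P$ has no plan of length $b$, its *counting threshold* $\theta^*(P,b)$ is the least $\theta\ge1$ for which there is no $\theta$-plan of length $b$.

At $\theta=n+1$ no count is ever capped, so a $\theta$-plan is a plan up to renaming. Thus $\theta^*\le n+1$.

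### 4.2. High Threshold

**Theorem 4.2 (Resolution and DPLL LB).** *There are absolute constants $c,C>0$ such that, for every population task $P$ without a plan of length $b$, every resolution or DPLL refutation of $\phi(P,b)$ has size at least*
$$2^{\,c\,\theta^*(P,b)/\log^3N}\,/\,N^{C}.$$

We derive this from a statement that does not mention planning. A *network* is a finite acyclic directed multigraph, whose edges we call *links*. Its nodes are of three kinds:

- *entries*, with no incoming link and exactly one outgoing link;
- *exits*, with no outgoing link;
- *hubs*.

The network is *$\theta$-thick* if each hub has at least $\theta\ge1$ incoming and at least $\theta$ outgoing links. These two numbers may differ. A *route* is a path from an entry to an exit.

A CNF is *routed* over the network if two conditions hold.

1. Each variable is attached to an entry, and each route assigns truth values to the variables of its own entry. A route *satisfies* a clause if it makes one of its literals true.
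2. For each clause there is a set of at most two links such that every family of link-disjoint routes covering these links has a member satisfying the clause.

The onto functional pigeon hole formula is routed over a network with one hub, whose incoming links are the pigeons and whose outgoing links are the holes.

**Theorem 4.3 (Networks, Resolution LB).** *There is an absolute constant $c>0$ such that the following holds. If a CNF is routed over a $\theta$-thick network with at most $M$ links, $M\ge2$, then each of its resolution refutations has size at least $c\,2^{c\theta/\log^3M}/M$.*

A $\theta$-plan gives such a network. Its hubs are the local states, at particular times, that hold at least $\theta$ objects. Its routes are the histories that an object might have.

Razborov's method walks down a refutation while keeping a few pigeons placed. It relies on each placed pigeon blocking only a small fraction of any other pigeon's options. This fails for arbitrary routes, since two long random routes are likely to meet. We therefore colour the links at random, and cover a link by a route that otherwise uses a single colour. Each chosen route then blocks at most two colours, however long it is. The proofs are in Appendices A.1–A.3.

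### 4.3. Low Threshold

**Theorem 4.4 (Resolution and DPLL UB).** *Let $P$ be a population task without a plan of length $b$, and let $\theta^*=\theta^*(P,b)$. Then $\phi(P,b)$ has a resolution refutation of size $N^{O(\ell\theta^*+d)}$, and a DPLL refutation of size $N^{O((\ell\theta^*+d)\log N)}$.*

The abstraction at one time can be determined while seeing only $O(\ell\theta^*+d)$ true variables. Since no $\theta^*$-plan exists, a search over time finds two adjacent steps that do not fit together. The mismatch is then traced to a single component. The proof is in Appendix A.4.

**Corollary 4.5 (Prediction).** *Fix bounds on $\ell$ and $d$. Then $\theta^*$ is computable in time polynomial in $N$. If $S$ is the minimum resolution size of $\phi(P,b)$, then*
$$\Omega(\theta^*/\log^3N)\le\log(NS)\le O(\theta^*\log N),$$
*and there is a DPLL refutation of size $(NS)^{O(\log^5N)}$.*

*Proof.* The bounds follow from Theorems 4.2 and 4.4. For each $\theta\le n+1$ there are polynomially many abstractions. Up to abstraction, a step is described by the operators carrying the shared variables and by the number, capped at $\theta$, of further objects making each move. There are polynomially many descriptions.

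The further moves change no shared variable. So for each of them we can separately look for an applicable operator compatible with the carriers. In the sequential case we also check that there is at most one non-NOOP. Breadth-first search then decides whether a $\theta$-plan of length $b$ exists. ∎

### 4.4. Fixed Domains

Let $Q$ be the number of assignments to the shared variables. The first corollary makes one of the intuitions of [12] precise: optimality is hard to prove when the shared part alone cannot account for the plan length.

**Corollary 4.6 (Long plans).** *If a population task has optimal plan length $m\ge2$, then*
$$\theta^*(P,m-1)\ge (m/Q)^{1/\ell}-1.$$
*In particular, fix any domain and use the sequential encoding. For every solvable task in which all objects have initially false goals and $m$ is sufficiently large, resolution refutations of $\phi(P,m-1)$ have size $2^{m^{\Omega(1)}}$.*

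*Proof.* Put $\theta=\theta^*(P,m-1)$. Suppose two states on an optimal plan had the same abstraction. Cutting out the steps between them and padding with NOOP steps would give a $\theta$-plan of length $m-1$. Hence $m+1\le Q(\theta+1)^\ell$. In the special case $n\le m$, so $N=O(m^2)$ and Theorem 4.2 applies. ∎

**Corollary 4.7 (Gap).** *For every fixed domain of population tasks, and each of the two encodings, exactly one of the following holds.*

1. *The threshold is bounded, and all unsatisfiable $\phi(P,b)$ have resolution refutations of size $N^{O(1)}$.*
2. *For some $\varepsilon>0$, infinitely many unsatisfiable $\phi(P,b)$ require resolution size $2^{N^\varepsilon}$.*

*Proof.* If the threshold is bounded, apply Theorem 4.4. Otherwise, for arbitrarily large $\theta$, some $P$ has a $\theta$-plan but no plan of some length $b$. By cutting out repeated abstractions, we may assume $b\le Q(\theta+1)^\ell$. Reduce every initial count above $db+\theta$ to $db+\theta$. The $\theta$-plan remains valid.

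Suppose the reduced task had a plan of length $b$. In the sequential case, each reduced group contains an object that performs only NOOPs. In the parallel case, at most $db$ actions change a shared variable, so each reduced group contains an object that never changes one. Adding copies of this object and its actions gives a plan for $P$, which is impossible.

The reduced formula is therefore unsatisfiable, has threshold above $\theta$, and has $N=O(\theta^{2\ell})$. Apply Theorem 4.2. ∎

## 5. Three Red Herrings

The first two examples mislead AsymRatio. In both, one shared variable can reach its goal value along a chain of $m$ object-free actions, and $b=m-1$.

*High ratio, large proofs.* Take $n$ objects without goals, all initially *fresh*, and let $m=n+2$. Add a shortcut of $n+1$ operators, each of which moves an object from *fresh* to *used*. There is only one goal, so AsymRatio is 1. For $\theta\le n$, the abstraction never has to run out of fresh objects. Hence $\theta^*=n+1$, and proofs have size $2^{\Omega(n/\log^3n)}$.

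*Low ratio, small proofs.* Let all objects start in their goal state. Add a one-step shortcut that moves an object irreversibly out of that state. Each goal alone costs at most 1, so AsymRatio is $1/m$. But $\theta^*=1$, and polynomial-size resolution proofs exist.

*Hidden interchangeability.* The third example misleads the threshold. In the star of Section 1.1, take $k=2$ and $b=m-1$, and give each leaf its own type. The formula is unchanged and requires size $2^{\Omega(s/\log^3s)}$. Yet now $\theta^*\le2$, with $\ell=3s$. The linear dependence on $\ell$ in Theorem 4.4 is therefore necessary, up to polylogarithmic factors.

## 6. Conclusions and Further Directions

For population tasks with boundedly many local states and shared variables, the exponent of proof size is determined, up to polylogarithmic factors, by how far one must count. This supports the suggestion in [12] that pigeon hole problems are typical of Planning. Within this class, networks of them account for all hardness beyond quasi-polynomial size.

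Several limitations remain.

- Actions touch at most one object. An action on several objects can be split into several steps, but this changes the formula, and we prove nothing about the unsplit version.
- Relations between objects, as in Blocksworld, are not covered.
- For large $\ell$ or $d$, the two bounds can be far apart.
- The bounds are asymptotic and concern the best possible proofs. Whether $\theta^*$ predicts running times at benchmark sizes is an experimental question.

## Appendix A. Proofs

### A.1. Random Colour Classes

**Lemma A.1.** *Give each element of a finite set an independent uniform label from $\{1,\dots,K\}$, where $K\ge2$. Let $E_c$ be the set of elements with label $c$. Let $f$ be any 0/1-valued function on subsets, and let $a=\mathbb E f(E_1)$. For $1\le\chi\le K$ and $\delta>0$,*
$$\Pr\Big[\,\Big|\sum_{c\le\chi}f(E_c)-a\chi\Big|>\delta\chi\Big]\le2e^{-2\delta^2\chi/5}.$$

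*Proof.* Let $\mu$ be the uniform distribution on labellings, and $\nu$ any distribution on them. Write $\mu_c,\nu_c$ for the induced distributions of $E_c$, and $D$ for relative entropy with natural logarithms. We claim that
$$\sum_{c\le K}D(\nu_c\|\mu_c)\le5\,D(\nu\|\mu).\tag{1}$$

First consider a single element. Put $h(x)=x\ln x-x+1$ and $x_c=K\nu(c)$. Then $D(\nu\|\mu)=\frac1K\sum_ch(x_c)$, and
$$D(\nu_c\|\mu_c)=\frac1Kh(x_c)+\frac{K-1}K\,h\Big(1-\frac{x_c-1}{K-1}\Big).$$
We have $h(y)\le(y-1)^2$. Since $h''\ge1/K$ on $(0,K]$, we also have $(x_c-1)^2\le2Kh(x_c)$. So the second term is at most $2h(x_c)/(K-1)\le4h(x_c)/K$. This proves (1) for one element.

For several elements, expand both sides of (1) by the chain rule. On the left, the indicator of an element lying in $E_c$ is conditioned on the earlier indicators. By convexity, conditioning on the earlier labels instead cannot decrease the expected divergence. Now apply the one-element case to each conditional distribution. This proves (1).

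Let $B$ be the event that the sum exceeds $(a+\delta)\chi$. If $\mu(B)>0$, let $\nu$ be $\mu$ conditioned on $B$. By (1), Pinsker's inequality and Cauchy–Schwarz,
$$5\ln\frac1{\mu(B)}\ge2\sum_{c\le\chi}\big(\mathbb E_\nu f(E_c)-a\big)^2\ge2\delta^2\chi.$$
The lower tail is treated in the same way. ∎

### A.2. Proof of Theorem 4.3

Set
$$T=\lceil\log M\rceil,\qquad\delta=\frac1{5(T+2)},\qquad\chi=\Big\lfloor\frac\theta{2\ln(8M)}\Big\rfloor,\qquad w=\Big\lfloor\frac{\delta\chi}{40}\Big\rfloor.$$
Since $\delta w\ge\Omega(\theta/\log^3M)-O(1)$, it suffices to rule out a refutation of size $S<e^{\delta w}/(8M)$. Suppose one exists. Then $w\ge1$. Below, $C$ ranges over its clauses.

**Choosing routes.** Fix an order on the links. Given a link $e$ and a set $E$ of links, extend $e$ forwards by leaving each hub along its first outgoing link in $E$. Extend it backwards in the same way. If neither process gets stuck, we obtain a route $\gamma(e,E)$.

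Label the links independently and uniformly from $\{1,\dots,2\chi\}$. Call the labels $1,\dots,\chi$ *colours*, and call links with other labels *guarded*. Let $O_e(C)$ be the set of colours $c$ for which $\gamma(e,E_c)$ exists and does not satisfy $C$. Put
$$a_e(C)=\Pr[1\in O_e(C)].$$
This number does not depend on the outcome of the labelling. Consider two events.

- **(E1)** Every hub has an incoming and an outgoing link of every colour.
- **(E2)** For all $e$ and $C$, $\big||O_e(C)|-a_e(C)\chi\big|\le\delta\chi$.

There are at most $M/\chi$ hubs, so (E1) fails with probability at most $2Me^{-\theta/(2\chi)}\le1/4$. By Lemma A.1, (E2) fails with probability at most $2SMe^{-2\delta^2\chi/5}<1/4$.

**Choosing thresholds.** Independently of each other and of the labels, choose $j_e\in\{0,\dots,T\}$ with $\Pr[j_e\ge j]=2^{-j}$ for $0\le j\le T$. Put $\tau_e=5\delta j_e$. Call $e$

- *tight* in $C$ if $a_e(C)\le\tau_e$;
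- *heavy* in $C$ if $a_e(C)\le\tau_e+5\delta$.

Call $C$ *fat* if it has at least $w$ guarded tight links. The third event is:

- **(E3)** Every $C$ is fat or has at most $18w$ heavy links.

Fix $C$. For each link $e$, the distribution of $j_e$ gives
$$\Pr[e\text{ heavy}]\le2\Pr[e\text{ tight}]+2^{-T}\le4\Pr[e\text{ guarded and tight}]+1/M.$$
The events for different links are independent. If the expected number of guarded tight links is at least $2w$, Chernoff's bound shows that $C$ is fat except with probability $e^{-w/4}$. Otherwise the expected number of heavy links is at most $8w+1\le9w$, and their number exceeds $18w$ with probability at most $e^{-3w}$. Thus (E3) fails with probability at most $Se^{-w/4}<1/4$.

Fix labels and thresholds satisfying (E1)–(E3).

**A polynomial that excludes fat clauses.** Introduce a real variable $z_e$ for each guarded link. Let $V$ be the space of polynomials whose degree in each $z_e$ is less than
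$$D_e=\lceil(\tau_e+2\delta)\chi\rceil.$$
For each fat $C$, select a set $B_C$ of $w$ guarded tight links. Require of $g\in V$ that it become the zero polynomial under every substitution that gives each $z_e$, $e\in B_C$, a value in $O_e(C)$.

For a tight link, (E2) gives
$$\frac{|O_e(C)|}{D_e}\le\frac{\tau_e+\delta}{\tau_e+2\delta}\le1-\delta.$$
Each fat clause therefore imposes at most $(1-\delta)^w\dim V$ homogeneous linear conditions. Since $Se^{-\delta w}<1$, some nonzero $g\in V$ meets all of them. Fix such a $g$.

**Positions.** A *position* is a set $X$ of pairs $(e,c)$, each consisting of a link and a colour, such that:

- the routes $\gamma(e,E_c)$ of different pairs are link-disjoint;
- $g$ stays nonzero after substituting $z_e:=c$ for all pairs with $e$ guarded.

Subsets of positions are positions. We say that $X$ *suits* $C$ if none of its routes satisfies $C$, and its routes cover all heavy links of $C$.

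**Claim.** *If $X$ suits $C$, $|X|\le40w$, and $e$ is not covered by $X$, then for some colour $c$ the set $X\cup\{(e,c)\}$ is a position suiting $C$.*

Indeed, $e$ is not heavy, so $|O_e(C)|>(\tau_e+4\delta)\chi$ by (E2). Discard every colour that labels a covered link. Each route uses at most two labels, so this discards at most $80w\le2\delta\chi$ colours. If $e$ is guarded, also discard the colours whose substitution for $z_e$ would make the current polynomial zero. There are at most $D_e-1<(\tau_e+2\delta)\chi$ of these.

Some $c\in O_e(C)$ remains. Its route consists of $e$ and links of colour $c$, so it is disjoint from the other routes. This proves the claim.

**Walking down the refutation.** We maintain a clause $C$ and a position of size at most $18w$ that suits it. For the empty clause, (E1) and (E2) give $a_e\ge1-\delta>5\delta(T+1)$ for every $e$. No link is heavy, so we can start with the empty position.

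Suppose $C$ was derived by resolving on a variable $x$. Use the claim, if necessary, to cover the link leaving the entry of $x$. The route covering it gives $x$ a value. Let $C'$ be the premise whose literal on $x$ is false under this value.

No route of the position satisfies $C'$. This remains so under further applications of the claim to $C$, because the new routes do not satisfy $C$ and start at other entries.

If $C'$ were fat, we could extend the position to cover $B_{C'}$. A guarded link $e$ can be covered only through a pair $(e,c)$ of its own, and here $c\in O_e(C')$. The substitution would then make $g$ zero, contrary to the definition of a position.

So $C'$ has at most $18w$ heavy links, by (E3). Extend the position to cover them, and discard the routes that cover none of them. The result suits $C'$ and has size at most $18w$. No intermediate position has more than $36w+1$ pairs, so the claim was always applicable.

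Eventually $C$ is a clause of the CNF. Use the claim to cover its at most two designated links. Some route must now satisfy $C$, although the position suits $C$. This contradiction completes the proof. ∎

### A.3. Proof of Theorem 4.2

For $\theta^*=1$ the bound is trivial. Otherwise let $\theta=\theta^*-1\le n$, and take a $\theta$-plan $A_1,\dots,A_b$.

We may assume that each step has at most $2\ell\theta+d$ objects. Keep the objects whose actions carry shared variables. For each local state $p$, also keep $\theta$ objects with source $p$ and $\theta$ with target $p$, or all of them if there are fewer. Deleting the other objects leaves a step with the same two abstractions.

**The network.** Take a node $(p,t)$ for each local state $p$ and $0\le t\le b$. Each object of $P$ gets an entry, with an edge to $(p,0)$, where $p$ is its initial state. Each action of $A_t$ with move $p\to p'$, including NOOPs, gives an edge from $(p,t-1)$ to $(p',t)$, marked with its operator. The nodes $(p,b)$ are the exits.

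By Definition 4.1, at each node $(p,t)$ with $t<b$, the in-degree and out-degree are either both at least $\theta$, or equal and below $\theta$. In the first case the node is a hub. In the second case, pair the incoming with the outgoing edges, splice each pair together, and delete the node. We obtain a $\theta$-thick network with at most
$$n+b(2\ell\theta+d)\le4N^2$$
links.

**The assignment.** For object-free $a$, fix $a(t)=1$ if $a\in A_t$, and $a(t)=0$ otherwise. Attach the variables of each object $i$ to its entry. A route from this entry contains exactly one marked edge for each step $t$. At time $t$, it makes the corresponding action of $i$ true and all other actions of $i$ false.

We check that the restricted formula is routed. Suppose first that a clause contains $\neg a(t)$, where the operator of $a$ does not occur in $A_t$. If $a$ is object-free, the restriction satisfies the clause. Otherwise every route of its object does, and we designate that object's entry link.

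For the remaining clauses, the operators of all negated actions occur in the respective step.

- *Precondition or goal clause for a fact of object $i$.* Every route of $i$ starts in its initial state and has matching consecutive targets and sources. It ends in a local state occupied in the goal state $s'_b$. Hence it satisfies the clause. Designate the entry link of $i$.

- *Precondition or goal clause for a shared fact.* The fact holds in $s'_{t-1}$, or in $s'_b$ for a goal clause. For a precondition at $t=1$ this means there is no such clause. Otherwise an action of $A_{t-1}$, or of $A_b$, adds the fact. If that action is object-free, the restriction satisfies the clause. If not, designate the link containing its edge. Any route through this link makes an action adding the fact true.

- *Mutex clause.* Neither action is object-free, since by (I2) $A_t$ would then contain an incompatible pair. Designate the entry links of the one or two objects involved. One route never makes two actions true at the same time. If two disjoint routes made the two actions true, their edges would come from different objects of $A_t$, again contradicting (I2).

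Theorem 4.3 with $M=4N^2$ gives the resolution bound. The DPLL bound follows with the loss of a factor $O(N)$. ∎

### A.4. Proof of Theorem 4.4

Put $\theta=\theta^*$. We describe a procedure that reads variables of an arbitrary truth assignment until the values read falsify a clause.

**Single components.** To *probe* a component at time $t$, read its carriers at $t$ until two true ones are found or none are left. Let $r(t)\in\{0,1,2\}$ be the number found. Put $r(0)=1$, with the initial value as target. Two *faults* lead to a falsified clause.

- **(F1)** $r(t)=2$. Search for $t'\le t$ with $r(t'-1)\le1$ and $r(t')=2$. If the two carriers at $t'$ have the same source, their mutex clause is false by (I1). Otherwise one of the two sources is not supplied at $t'-1$, and a precondition clause is false.
- **(F2)** The component has a goal, and $r(t)=0$. If $r(b)=0$, its goal clause is false. Otherwise search for $t'>t$ with $r(t'-1)=0<r(t')$. There a precondition clause is false.

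**Whole steps.** To *inspect* time $t$, first probe every shared variable. Then, for each local state $p$, read the object actions with source $p$ until $\theta$ true ones are found or none are left. Do the same for target $p$.

Let $A_t$ be the set of true actions found. If it contains two carriers of one component, we have fault (F1). If it contains an incompatible pair, a mutex clause is false. We assume from now on that neither happens.

A *profile* is a pair $(F,\kappa)$, where $F$ is a set of shared facts and $\kappa$ maps local states to $\{0,\dots,\theta\}$. Abstractions are profiles. Write $(F,\kappa)\sqsubseteq(F',\kappa')$ if $F\subseteq F'$ and $\kappa\le\kappa'$, with equal counts on all types that have a goal state.

Let $\mathrm{in}_t$ consist of the shared preconditions and the capped source counts of $A_t$. Let $\mathrm{out}_t$ consist of its shared add effects and capped target counts. Let $\mathrm{out}_0$ be the abstraction of the initial state.

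Call time $t$ *reachable* if $\mathrm{out}_t\sqsubseteq[s]_\theta$, where $s$ is the last state of some sequence of $t$ steps satisfying Definition 4.1 apart from the goal condition. Time 0 is reachable.

**Claim.** *If $t-1$ is reachable and $\mathrm{in}_t\sqsubseteq\mathrm{out}_{t-1}$, then $t$ is reachable.*

Let $s$ witness the reachability of $t-1$, so that $\mathrm{in}_t\sqsubseteq[s]_\theta$. Take the actions of $A_t$ and their objects. Add the NOOP of the value in $s$ for each shared variable without a carrier. Add fresh objects performing NOOPs until the capped source counts equal those of $s$. Only types without a goal state receive such objects. The result is a step from a state with abstraction $[s]_\theta$ to a state $s'$ with $\mathrm{out}_t\sqsubseteq[s']_\theta$. This proves the claim.

**Finding a false clause.** Inspect time $b$. If it is reachable, the witness is not a goal state, since no $\theta$-plan exists. There are two possibilities.

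- A shared goal fact is missing from $\mathrm{out}_b$. Then its goal clause is false.
- $A_b$ takes an object that has a goal to some other local state. Probing this object at $b$ gives (F1) or falsifies its goal clause.

If $b$ is not reachable, search for a time $t$ that is not reachable although $t-1$ is. By the claim, $\mathrm{in}_t\not\sqsubseteq\mathrm{out}_{t-1}$. There are three cases. For $t=1$, the initial state takes the place of the actions at $t-1$.

1. A shared precondition of $A_t$ is not in $\mathrm{out}_{t-1}$. All carriers of that variable at $t-1$ have been read, so the precondition clause is false.

2. For some $p$, the count in $\mathrm{in}_t$ exceeds the count in $\mathrm{out}_{t-1}$. The latter is then below $\theta$, so all actions with target $p$ at $t-1$ have been read. Some object has a true action with source $p$ at $t$, and none with target $p$ at $t-1$. Its precondition clause is false.

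3. For some $p$ whose type has a goal state, the count in $\mathrm{in}_t$ is the smaller one. Then all actions with source $p$ at $t$ have been read. Some object arrives in $p$ at $t-1$ and has no true action with source $p$ at $t$. Probe it at both times. We obtain (F1), (F2), or a true carrier at $t$ whose source is not supplied.

**Size.** A probe sees at most two true variables, and an inspection sees $O(\ell\theta+d)$.

If all searches use bisection, the procedure is a decision tree with $u=O((\ell\theta+d)\log N)$ true answers on each branch. A node is determined by its depth and the places of its true answers, so there are at most $(N+1)^{u+1}$ nodes. This proves the DPLL bound.

For resolution, use linear scans instead. Inspect times $1,2,\dots$ until one is not reachable or $b$ is reached. Scan downwards in (F1) and upwards in (F2). Remember only the two latest inspections and the two latest probes.

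A state of this procedure, including the partial assignment it remembers, is described by $O(\ell\theta+d)$ numbers in $\{0,\dots,N\}$. These give the phase, the times and component concerned, the true variables, and the progress of the current scan. The state graph is acyclic, and its terminal states falsify clauses. Negate the partial assignment of each state. Reading a variable becomes a resolution step, and forgetting becomes a weakening, which can be eliminated [15]. The resulting refutation has size $N^{O(\ell\theta+d)}$. ∎
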